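# Parameter Estimation of Nonlinearly Parameterized Regressions without Persistent Excitation: The Order of the Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar, noise-free regressions $y=\Omega\,\mathcal S(\theta)$, where $\mathcal S$ is an injective real-analytic map from a box in $\mathbb R^q$ to $\mathbb R^p$, $q<p$, whose image lies in no affine hyperplane. The available estimators that converge under interval excitation propagate a $p\times p$ matrix. We show that the number of states needed is governed by $pq$ rather than $p^2$. Let $m=\min\{q,\lfloor (p+1)/2\rfloor\}$, $\mu=m(p+1-m)$ and $\nu=(q+1)p-q(q-1)/2$. In discrete time, with switching allowed, the least order of an estimator that converges for every interval exciting regressor is exactly $\mu$. In continuous or discrete time, such an estimator needs at least $\nu$ states if its update is continuous. This bound is attained when $\mathcal S$ is polynomial and parameterizes a variety of minimal degree. For every $\mathcal S$, a linear filter with $\nu+1$ states yields convergence for each such regressor and each parameter, for almost every choice of its gain. Finally, in discrete time and for every $\mathcal S$, a continuous estimator with $2\nu+1$ states guarantees any prescribed accuracy for all regressors with a given bound, excitation level and excitation horizon.

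## 1 Introduction and Literature Review

Physical models often lead to a nonlinearly parameterized regression equation (NPRE) of the form
$$y=\Omega\,\mathcal S(\theta),\qquad \mathcal S:\mathbb R^q\to\mathbb R^p,\quad p>q. \tag{1}$$
Treating the entries of $\mathcal S(\theta)$ as independent unknowns, which is called overparameterization, turns (1) into a linear regression. The gradient estimator then has $p$ states, but it relies on excitation that does not stop.

Ortega, Gromov, Nuño, Pyrkin and Romero [1] set out to avoid both overparameterization and persistent excitation. They combined dynamic regressor extension and mixing (DREM) [2] with a monotonicity condition on $\mathcal S$. Later work reduced the excitation requirement to interval excitation (IE) [3, 4] and replaced monotonicity by an algebraic condition [5].

In all these schemes the last update law has $q$ states, but it is driven by a filter that contains a $p\times p$ matrix. In [1] this is Kreisselmeier's filter [6], which has $p(p+3)/2$ independent states. The same filter would be used if the entries of $\mathcal S(\theta)$ were unrelated, so the nonlinear structure saves no memory. Indeed, [1, Section 7, item R3] leaves open when avoiding overparameterization is actually an advantage.

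For linear regressions there is evidence that a large memory cannot be avoided. Dagan, Kur and Shamir [7] prove that one-pass linear regression needs a number of bits quadratic in the dimension; see also [8]. Jenkinson Alvarez [9] bounds the dimension of continuous data summaries that reproduce future ridge estimates. These results do not cover an unknown vector confined to a $q$-dimensional set. In the opposite direction, Sontag [10] shows that $2q+1$ generic experiments identify $q$ parameters of an analytic model. An on-line estimator, however, does not choose its experiments, and it must decide what to keep before it sees the rest of the data.

We determine how much memory the nonlinear structure saves. Define
$$m:=\min\Big\{q,\Big\lfloor \frac{p+1}{2}\Big\rfloor\Big\},\qquad \mu:=m(p+1-m),\qquad \nu:=(q+1)p-\frac{q(q-1)}2 . \tag{2}$$
These numbers satisfy $pq/4\le\mu\le\nu\le 2pq$. The following results hold for scalar, noise-free data under Assumption 1 below, which involves no monotonicity or convexity.

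**C1** In discrete time (DT), the least order of a switching estimator that converges for every IE regressor is exactly $\mu$ (Propositions 1 and 3).

**C2** In continuous time (CT) and in DT, a continuous estimator that converges for every IE regressor has at least $\nu$ states (Proposition 2). The least order equals $\nu$ when $\mathcal S$ is polynomial and parameterizes a variety of minimal degree (Corollary 1). This covers the robot and solar-heated house parameterizations of [1].

**C3** In CT and DT, a linear filter with $\nu+1$ states suffices for each fixed parameter and IE regressor, for almost every value of its gain (Proposition 4). For polynomial $\mathcal S$, scalar regressions of DREM type can be generated from it (Proposition 6).

**C4** In DT, given the bound, level and horizon of the excitation, a continuous estimator with $2\nu+1$ states guarantees any prescribed accuracy with no exceptional regressors (Proposition 5). At least $\mu$ states are needed when the level and the tolerance are small and the horizon is at least $2p$ (Proposition 1).

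We do not know whether, for general $\mathcal S$, a single continuous estimator of order $O(pq)$ converges exactly for every IE regressor. Also, the results concern memory and not computation time.

Several tools are borrowed. Continuing two indistinguishable data records with common data is the usual route to streaming lower bounds, as in [7]. The use of the Borsuk–Ulam theorem against continuous encodings follows [11]. The number $\nu+1$ is the classical lower bound on the dimension of the space of quadratic forms on a projective variety. The way we split it in Proposition 2 parallels the count in [12, Procedure 3.3]. Other sources are credited where they are used.

Section 2 formulates the problem. Section 3 proves the lower bounds and Section 4 constructs the estimators. Section 5 treats polynomial parameterizations and examples, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Inequalities between symmetric matrices are in the semidefinite order. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues by zero; it depends continuously on $A$. Time is $t\ge0$ in CT and $k=0,1,\dots$ in DT, and it is omitted from formulas valid in both cases.

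## 2 Regressions and Estimators

### 2.1 Problem formulation

In (1), $y\in\mathbb R$ and $\Omega\in\mathbb R^{1\times p}$ are measured, and $\theta\in\Theta$ is constant and unknown. Regressors are bounded and, in CT, continuous.

**Assumption 1.** The set $\Theta\subset\mathbb R^q$ is a compact box with nonempty interior, and $1\le q<p$. The map $\mathcal S$ is real-analytic near $\Theta$ and injective on $\Theta$. The functions $1,\mathcal S_1,\dots,\mathcal S_p$ are linearly independent on $\Theta$.

This assumption is in force throughout. Injectivity is necessary for estimating $\theta$. Linear independence says that no entry of $\mathcal S$ can be eliminated by an affine substitution.

Put
$$n:=p+1,\qquad x(\theta):=\operatorname{col}(1,\mathcal S(\theta)),\qquad X:=x(\Theta),\qquad w:=\operatorname{col}(-y,\Omega^\top).$$
Then $X$ spans $\mathbb R^n$, and (1) becomes
$$w^\top x(\theta)=0. \tag{3}$$
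Conversely, every vector $w$ orthogonal to $x(\theta)$ is a possible datum for $\theta$.

**Definition 1.** The regressor is *IE* if $\int_0^T\Omega^\top\Omega\,dt>0$, respectively $\sum_{k<T}\Omega^\top(k)\Omega(k)>0$, for some $T$. The data *identify* $\theta$ if no other point of $\Theta$ satisfies (3) at all times.

Since $\mathcal S$ is injective, IE data identify $\theta$.

### 2.2 Classes of estimators

An *estimator of order $N$* is a system
$$\dot\xi=F(t,\xi,w),\quad \hat\theta=h(t,\xi,w)\qquad\text{or}\qquad \xi(k+1)=F(k,\xi(k),w(k)),\quad \hat\theta(k)=h(k,\xi(k),w(k)),$$
with $\xi\in\mathbb R^N$ and a fixed initial state. All filter states are part of $\xi$. The output map $h$ is arbitrary.

**Definition 2.**

1. The estimator is *continuous* if $F$ is continuous. In CT we also require that $F$ be locally Lipschitz in $\xi$, and that solutions exist for all $t\ge0$ for data satisfying (3).
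2. A DT estimator is *switching* if, for each $k$, the space $\mathbb R^N\times\mathbb R^n$ is a countable union of closed sets on each of which the restriction of $F(k,\cdot,\cdot)$ is continuous.
3. The estimator is *convergent* if $\hat\theta\to\theta$ for every $\theta\in\Theta$ and every IE regressor.
4. Let $\mathcal R(T,c)$ be the set of DT regressors with $|\Omega(k)|\le1$ for all $k$ and $\sum_{k<T}\Omega^\top(k)\Omega(k)\ge cI_p$. The estimator has *accuracy $\varepsilon$ on* $\mathcal R(T,c)$ if $\limsup_k|\hat\theta(k)-\theta|\le\varepsilon$ for all these regressors and all $\theta\in\Theta$.

**Remark 1.** Switching estimators include those built from continuous operations with threshold tests, rank tests and resets. Some regularity of $F$ is needed, since otherwise one real number could encode any matrix. No stability, uniformity or time invariance is required.

## 3 Lower Bounds on the Order

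We use the Borsuk–Ulam theorem in the following form [13]. If $N<d$, every continuous map from a sphere in $\mathbb R^d$ to $\mathbb R^N$ takes equal values at some pair of antipodal points.

### 3.1 Indistinguishable records

For an $n\times n$ matrix $\Psi\ge0$ let
$$Z(\Psi):=\{\theta\in\Theta:\ x(\theta)^\top\Psi x(\theta)=0\}.$$
If $Z(\Psi)\neq\emptyset$, the *record of* $\Psi$ is the data segment formed by the $n$ columns of $\Psi^{1/2}$. In DT, one vector is presented per step. In CT, a vector $v$ is presented on $[j,j+1]$ as $w(t)=\beta(t-j)v$, where $\beta$ is a fixed smooth function supported in $(0,1)$ with $\int\beta^2=1$.

The record has Gram matrix $\Psi$ and satisfies (3) exactly for $\theta\in Z(\Psi)$. Let $\sigma(\Psi)$ be the state of the estimator at the end of the record. For a continuous estimator, $\sigma$ is continuous.

**Lemma 1.** Suppose that
$$\sigma(\Psi^+)=\sigma(\Psi^-),\qquad \theta^+\in Z(\Psi^+)\setminus Z(\Psi^-),\qquad \theta^-\in Z(\Psi^-)\setminus Z(\Psi^+).$$
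Then there are two regressors, both IE with $T=2p$, which with the parameters $\theta^+$ and $\theta^-$ produce identical estimates from time $n$ on. Consequently, for a convergent estimator, $\sigma(\Psi^+)=\sigma(\Psi^-)$ implies that one of the sets $Z(\Psi^\pm)$ contains the other.

*Proof.* The vectors $x(\theta^\pm)$ are distinct and have first entry $1$, so they span a plane. Continue both records with an orthonormal basis of the orthogonal complement of this plane, and then with $w=0$. The two streams satisfy (3) for $\theta^+$ and $\theta^-$, respectively. From time $n$ on their states and inputs coincide, and so do their estimates.

Let $\Pi$ be the orthogonal projector onto that complement. At time $n+(n-2)=2p$ the Gram matrices are
$$\Psi^\pm+\Pi. \tag{4}$$
The kernel of (4) is the line through $x(\theta^\pm)$, which contains no nonzero vector with first entry $0$. Hence the lower right $p\times p$ block of (4) is positive definite. This block is the Gram matrix of $\Omega$. ∎

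### 3.2 Local coordinates

Let $1\le r\le q$ and $\ell:=n-r$. We identify $u\in\mathbb R^r$ with $\operatorname{col}(u,0)\in\mathbb R^q$.

**Lemma 2.** Let $\mathcal H$ be a proper subspace of $\mathbb R^n$. There are interior points $\theta^1,\dots,\theta^\ell$ of $\Theta$ with $x(\theta^1)\notin\mathcal H$, a matrix $W\in\mathbb R^{n\times r}$ and $\rho>0$ with the following properties. For $b=(b_1,\dots,b_\ell)\in(\mathbb R^r)^\ell$ with $|b|\le\rho$, the matrix
$$E(b):=[\,x(\theta^1+b_1)\ \cdots\ x(\theta^\ell+b_\ell)\ \ W\,]$$
is invertible. Write $E(b)^{-1}x(\theta)=\operatorname{col}(\alpha(b,\theta),z(b,\theta))$, with $\alpha\in\mathbb R^\ell$ and $z\in\mathbb R^r$. Then, for all $i$ and all $u\in\mathbb R^r$ with $|u|\le\rho$:

(a) $\theta^i+u\in\Theta$ and $\alpha_i(b,\theta^i+u)\ne0$;

(b) $z(b,\theta^i+u)=0$ if and only if $u=b_i$;

(c) the values $z(0,\theta^1+u)$ cover a neighborhood of $0$ in $\mathbb R^r$.

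*Proof.* Consider the analytic functions
$$D_i:=\det[\,x(\theta^1)\ \cdots\ x(\theta^\ell)\ \ \partial_1x(\theta^i)\ \cdots\ \partial_rx(\theta^i)\,],\qquad i=1,\dots,\ell,$$
on $(\operatorname{int}\Theta)^\ell$. The Jacobian of $\mathcal S$ has rank $q$ at some interior point, since otherwise the constant rank theorem would contradict injectivity. Take $\theta^i$ to be such a point. Then $x(\theta^i),\partial_1x(\theta^i),\dots,\partial_rx(\theta^i)$ are independent, and they can be completed to a basis by $\ell-1$ points of $x(\operatorname{int}\Theta)$. So $D_i\not\equiv0$.

It follows that all $D_i$ are nonzero on a dense open set. This set meets the nonempty open set where $x(\theta^1)\notin\mathcal H$. Fix a tuple in the intersection, and choose $W$ so that $E(0)$ is invertible.

We have $\alpha_i(0,\theta^i)=1$, which gives (a) for small $\rho$. Because $D_i\ne0$, the Jacobian of $u\mapsto z(b,\theta^i+u)$ is invertible at $(b,u)=(0,0)$. For small $\rho$ the Jacobian stays close to this value, so the map is injective on the ball $|u|\le\rho$. It vanishes at $u=b_i$, which gives (b). The inverse function theorem gives (c). ∎

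### 3.3 Switching estimators and guaranteed accuracy

**Proposition 1.**

(i) Every convergent switching estimator has order at least $\mu$.

(ii) There are $\varepsilon_0,c_0>0$, depending only on $\mathcal S$ and $\Theta$, with the following property. If $\varepsilon<\varepsilon_0$, $0<c\le c_0$ and $T\ge2p$, every continuous DT estimator with accuracy $\varepsilon$ on $\mathcal R(T,c)$ has order at least $\mu$.

*Proof.* Apply Lemma 2 with $r=m$ and $\mathcal H=\{0\}$, so that $b\in\mathbb R^\mu$. Let $\Psi_b$ be the orthogonal projector onto the orthogonal complement of the span of the vectors $x(\theta^i+b_i)$. Then $\theta\in Z(\Psi_b)$ if and only if $z(b,\theta)=0$. By property (b),
$$b_i\ne b_i'\quad\Longrightarrow\quad \theta^i+b_i\in Z(\Psi_b)\setminus Z(\Psi_{b'}). \tag{5}$$
Suppose that $N<\mu$.

(i) By induction over the $n$ steps of the record, the ball $|b|\le\rho$ is a countable union of closed sets on each of which $b\mapsto\sigma(\Psi_b)$ is continuous. By Baire's theorem, one of these sets contains a ball. The Borsuk–Ulam theorem, applied on the boundary of this ball, gives $b\ne b'$ with $\sigma(\Psi_b)=\sigma(\Psi_{b'})$. By (5) and Lemma 1, the estimator is not convergent.

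(ii) Now $\sigma(\Psi_b)=\sigma(\Psi_{-b})$ for some $b$ with $|b|=\rho$. Choose $i$ with $|b_i|\ge\varepsilon_0:=\rho/\sqrt\ell$, and apply Lemma 1 with $\theta^\pm=\theta^i\pm b_i$. These parameters are at least $2\varepsilon_0$ apart and produce the same estimates.

All data vectors used have norm at most $1$. The pairs $(b,i)$ with $|b|=\rho$ and $|b_i|\ge\varepsilon_0$ form a compact set. On it, the lower right blocks of (4) are continuous and positive definite, so they are bounded below by some $c_0I_p$ with $c_0>0$. Both regressors therefore belong to $\mathcal R(T,c)$, and accuracy $\varepsilon<\varepsilon_0$ is impossible. ∎

### 3.4 Continuous estimators

**Proposition 2.** Every convergent continuous estimator, in CT or DT, has order at least $\nu$.

*Proof.* We first locate the records that the estimator confuses with the zero record. Consider all $\Psi\ne0$ with $Z(\Psi)\ne\emptyset$ and $\sigma(\Psi)=\sigma(0)$. By Lemma 1, their sets $Z(\Psi)$ are totally ordered by inclusion. The spans of the sets $x(Z(\Psi))$ thus form a chain of subspaces. Each is proper, because it lies in $\ker\Psi$. Let $\mathcal H$ be the largest of them, or $\{0\}$ if there is none. Apply Lemma 2 with this $\mathcal H$ and $r=q$.

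Consider the vector space of triples $\zeta=(b,s,A)$, where
$$b\in(\mathbb R^q)^\ell,\qquad s\in\mathbb R^\ell\ \text{ with }\ \sum_i s_i=0,\qquad A=A^\top\in\mathbb R^{q\times q}.$$
Since $\ell=p+1-q$, its dimension is
$$\ell q+(\ell-1)+\frac{q(q+1)}2=\nu .$$
On the sphere of radius $\rho$ in this space define
$$\Psi(\zeta):=E(b)^{-\top}\begin{bmatrix}(\operatorname{diag}s)_+&0\\0&A_++(|b|+|s|)I_q\end{bmatrix}E(b)^{-1}.$$
This matrix is positive semidefinite and continuous in $\zeta$. Moreover, $\theta^i+b_i\in Z(\Psi(\zeta))$ whenever $s_i\le0$, and at least one such index exists. So $\sigma(\Psi(\zeta))$ is defined and continuous on the sphere.

Suppose that $N<\nu$. Then there is $\zeta$ such that $\Psi^\pm:=\Psi(\pm\zeta)$ satisfy $\sigma(\Psi^+)=\sigma(\Psi^-)$. There are four cases.

*Case 1: $s\ne0$.* Choose $i,j$ with $s_i<0<s_j$. Put $\theta^+=\theta^i+b_i$ and $\theta^-=\theta^j-b_j$, so that $\theta^\pm\in Z(\Psi^\pm)$. By property (a),
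$$x(\theta^+)^\top\Psi^-x(\theta^+)\ge|s_i|\,\alpha_i(-b,\theta^+)^2>0,\qquad x(\theta^-)^\top\Psi^+x(\theta^-)\ge s_j\,\alpha_j(b,\theta^-)^2>0.$$
This contradicts Lemma 1.

*Case 2: $s=0$ and $b\ne0$.* Choose $i$ with $b_i\ne0$ and put $\theta^\pm=\theta^i\pm b_i\in Z(\Psi^\pm)$. By property (b),
$$x(\theta^\pm)^\top\Psi^\mp x(\theta^\pm)\ge|b|\,|z(\mp b,\theta^\pm)|^2>0.$$
This again contradicts Lemma 1.

*Case 3: $s=0$, $b=0$, and $A$ has eigenvalues of both signs.* Here $x(\theta)^\top\Psi^\pm x(\theta)=z^\top(\pm A)_+z$ with $z=z(0,\theta)$. By property (c), we can choose $\theta^+$ so that $z$ is an eigenvector of $A$ with negative eigenvalue, and $\theta^-$ so that it is one with positive eigenvalue. Then $\theta^\pm\in Z(\Psi^\pm)\setminus Z(\Psi^\mp)$, contradicting Lemma 1.

*Case 4: $s=0$, $b=0$, and $A\ne0$ is semidefinite.* One of $\Psi^\pm$ is zero. The other is nonzero, leads to the state $\sigma(0)$, and annihilates $x(\theta^1)$. Hence $x(\theta^1)\in\mathcal H$, contrary to the choice of $\theta^1$. ∎

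**Remark 2.** The blocks $b$, $s$ and $A$ correspond to three kinds of information: where the isolated candidates lie, which of them have been ruled out, and along which directions a continuum of candidates survives. A switching estimator can reuse the same states in different situations. A continuous one has to pass between them, and the three dimensions add up.

## 4 Construction of Reduced-Order Estimators

We call a set or map *definable* if it is globally subanalytic. Under Assumption 1, the restriction of $x$ to $\Theta$ is definable. We use the following standard facts [14, 15].

**F1** Sets obtained from definable and semialgebraic sets by Boolean operations, products and projections are definable.

**F2** Taking closures or definable images does not increase dimension. If all fibers of a definable map have dimension at most $d$, the dimension of its domain exceeds that of its image by at most $d$.

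**F3** The domain of a definable map has a finite partition into definable sets, each definably homeomorphic to a point or an open cube, on which the map is continuous.

**F4** A compact definable set is homeomorphic to a finite simplicial complex of the same dimension.

### 4.1 A switching estimator of minimal order

**Proposition 3.** There is a time-invariant switching estimator of order $\mu$ such that $\hat\theta(k)=\theta$ for all large $k$ whenever the data identify $\theta$. Hence the least order of a convergent switching estimator is exactly $\mu$.

*Proof.* Call a subspace of $\mathbb R^n$ a *flat* if it is spanned by a nonempty subset of $X$. Identify each flat with its orthogonal projector. The flats of dimension $j$ form a definable image of a subset of $\Theta^j$, and they lie in a Grassmannian of dimension $j(n-j)$. So they form a set of dimension at most $\min\{jq,\,j(n-j)\}$.

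This number is at most $\mu$. If $m=\lfloor n/2\rfloor$, then $j(n-j)\le\mu$ for all $j$. If $m=q\le n/2$, then $jq\le\mu$ for $j\le n-q$, and $j(n-j)\le\mu$ for $j\ge n-q$.

By F3, the set of all flats is a finite disjoint union of copies of cubes of dimension at most $\mu$. Placing these cubes disjointly in $\mathbb R^\mu$ gives a definable injection $\iota$. Consider the recursion
$$L(0)=\mathbb R^n,\qquad L(k+1)=\operatorname{span}\big(X\cap L(k)\cap w(k)^\perp\big),$$
with $L$ left unchanged if the intersection is empty. Take $\xi=\iota(L)$ as the state, and extend the update as the identity outside the image of $\iota$. The update is definable. The pieces given by F3 are countable unions of compact sets, so the estimator is switching.

By induction, $X\cap L(k)$ is the set of points of $X$ orthogonal to $w(0),\dots,w(k-1)$. Let $\hat\theta(k)$ be any point of $\Theta$ with $x(\hat\theta(k))\in L(k)$. The subspaces $L(k)$ decrease, so they are eventually constant. From then on, $\hat\theta(k)$ is consistent with all the data and equals $\theta$. Minimality follows from Proposition 1(i). ∎

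### 4.2 Linear filters

Let $\Psi$ denote the weighted Gram matrix $\int_0^te^{-t'}ww^\top dt'$, respectively $\sum_{j<k}e^{-j}w(j)w(j)^\top$. It converges to a limit $\Psi_\infty$. The two estimators below compute only a linear image of $\Psi$, so both are continuous and have bounded states. Put
$$d_2:=\dim\operatorname{span}\{x_ix_j:\ 1\le i,j\le n\},$$
where the entries of $x$ are regarded as functions on $\Theta$.

**Proposition 4.** The following statements hold in CT and DT.

(i) There is a convergent continuous estimator of order $d_2-1$.

(ii) For a full-rank $R\in\mathbb R^{n\times(q+1)}$, consider
$$\dot M=e^{-t}R^\top ww^\top\qquad\text{or}\qquad M(k+1)=M(k)+e^{-k}R^\top w(k)w(k)^\top, \tag{6}$$
with $M(0)=0$ and $\hat\theta\in\arg\min_{\vartheta\in\Theta}|Mx(\vartheta)|$. This estimator has a realization of order $\nu+1$. For every fixed data stream that identifies $\theta$, we have $\hat\theta\to\theta$ for Lebesgue-almost every $R$.

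*Proof.* (i) Expand the function $\vartheta\mapsto x(\vartheta)^\top\Psi x(\vartheta)$ in a basis of the above span whose first element is the constant $1$. Take the other $d_2-1$ coefficients as the state. They are linear in $\Psi$ and determine the function up to a constant, so they determine its minimizers. Once the Gram matrix of $\Omega$ is positive definite, $\theta$ is the only minimizer on $\Theta$.

(ii) We have $M=R^\top\Psi$, so $MR$ is symmetric. This imposes $q(q+1)/2$ independent linear constraints. Hence $M$ evolves in a fixed subspace of dimension $(q+1)n-q(q+1)/2=\nu+1$.

Put $v(\vartheta):=\Psi_\infty x(\vartheta)$ for $\vartheta$ in an open neighborhood of $\Theta$. The set
$$\{(\vartheta,R):\ v(\vartheta)\ne0,\ R^\top v(\vartheta)=0\}$$
is a manifold of dimension $q+n(q+1)-(q+1)=n(q+1)-1$. Its projection to the space of matrices $R$ therefore has measure zero. Fix $R$ outside this projection.

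Since $Mx(\theta)=0$, we have $Mx(\hat\theta)=0$ at all times. Every limit point $\vartheta$ of $\hat\theta$ thus satisfies $R^\top v(\vartheta)=0$, and hence $v(\vartheta)=0$. This means that $\vartheta$ satisfies (3) at all times, so $\vartheta=\theta$. Compactness of $\Theta$ completes the proof. ∎

**Remark 3.** The matrix $R^\top\Psi$ is the sketch used in Nyström approximation [16], and cutting out a subvariety with $q+1$ generic equations is Kronecker's classical argument. The exceptional set of $R$ depends on the data. Thus (ii) gives convergence with probability one when $R$ is drawn from a density independently of the data. It does not cover a feedback loop in which $\Omega$ depends on $R$.

### 4.3 A continuous estimator with no exceptional regressors

The number $d_2$ can equal $n(n+1)/2$ even for $q=1$, for instance when $\mathcal S_i(\theta)=\theta^{3^{i-1}}$. In that case Proposition 4(i) saves nothing. We now show that a Gram matrix can be compressed *continuously* into a fixed set of dimension at most $\nu$, with arbitrarily small loss of information about $\theta$.

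Let $\mathcal B$ be the closure of the set of matrices
$$\sum_{i=1}^na_ie_ie_i^\top,\qquad 0=a_1\le a_2\le\dots\le a_n\le2,$$
where $e_1,\dots,e_n$ is the Gram–Schmidt orthonormalization of $n$ independent points of $X$. This set is a continuous analogue of the Bergman fan of a matroid [17]. It is compact and definable, it contains $0$, and its elements satisfy $0\le H\le2I_n$.

**Lemma 3.** The set $\mathcal B$ has dimension at most $\nu$. It embeds topologically in $\mathbb R^{2\nu+1}$, and it is a retract of a neighborhood in the space of symmetric matrices.

*Proof.* The projectors $e_ie_i^\top$ are determined by the subspaces $L_i=\operatorname{span}(e_1,\dots,e_i)$. Given $L_{i-1}$, the subspace $L_i$ is determined by one point of $\Theta$, and it ranges in a projective space of dimension $n-i$. There are also $p$ free weights $a_i$. By F2,
$$\dim\mathcal B\le p+\sum_{i=1}^{p}\min\{q,n-i\}=\nu .$$
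The other claims follow from F4. Indeed, a finite complex of dimension at most $\nu$ embeds in $\mathbb R^{2\nu+1}$, and it is an absolute neighborhood retract. ∎

For $\tau\in(0,1)$, let $\mathcal D_\tau$ be the compact set of matrices $0\le\Psi\le I_n$ such that $x^\top\Psi x\le\tau^2$ for some $x\in X$. Put $\kappa:=\max_{x\in X}|x|$, and note that $|x|\ge1$ on $X$.

**Lemma 4.** For every $\eta>0$ there are $\tau\in(0,1)$ and a continuous map $\mathcal C:\mathcal D_\tau\to\mathcal B$ such that, for all $\Psi\in\mathcal D_\tau$:

(a) $\mathcal C(\Psi)\ge\Psi-\eta I_n$;

(b) $x^\top\mathcal C(\Psi)x\le\eta$ for every $x\in X$ with $x^\top\Psi x\le\tau^2$.

*Proof.* Put $\Lambda:=\log(1/\tau)$. The letter $C$ denotes positive constants that depend only on $\mathcal S$ and $\Theta$. We use the operator monotonicity of the logarithm: $0<G\le G'$ implies $\log G\le\log G'$ [18].

*Step 1: a discontinuous compression.* For $\Psi\in\mathcal D_\tau$, consider the compact set
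$$V_\Psi:=\Big\{\frac{\tau\,x}{\sqrt{\tau^2+x^\top\Psi x}}:\ x\in X\Big\}.$$
As in QR factorization with pivoting [19], choose $v_1,\dots,v_n\in V_\Psi$ successively, with $v_i$ at maximal distance from the span of its predecessors. Let $\delta_i$ be this distance, and let $e_1,\dots,e_n$ be the Gram–Schmidt basis. Then
$$\delta_1\ge\dots\ge\delta_n,\qquad |e_i^\top v|\le\delta_i\quad\text{for all }v\in V_\Psi. \tag{7}$$

Since $\Psi\in\mathcal D_\tau$, we have $1/\sqrt2\le\delta_1\le\kappa$. Every $x\in X$ is scaled by a factor of at least $\tau/(\sqrt2\kappa)$, and $X$ spans $\mathbb R^n$. Hence $\delta_n=\max_{v\in V_\Psi}|e_n^\top v|\ge\tau/C$. For small $\tau$, therefore,
$$H(\Psi):=\frac1\Lambda\sum_i\log\Big(\frac{\delta_1}{\delta_i}\Big)e_ie_i^\top\in\mathcal B .$$
With $G:=\sum_i\delta_i^2e_ie_i^\top$, the bounds on $\delta_1$ give
$$\Big|H(\Psi)+\frac1{2\Lambda}\log G\Big|\le\frac C\Lambda. \tag{8}$$
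By (7),
$$[\,v_1\ \cdots\ v_n\,]=[\,\delta_1e_1\ \cdots\ \delta_ne_n\,]\,U, \tag{9}$$
where $U$ is upper triangular, with unit diagonal and entries bounded by $1$. In particular, $|U^{-1}|\le C$.

*Step 2: nearly consistent points stay nearly consistent.* Let $x\in X$ satisfy $x^\top\Psi x\le\tau^2$. Its scaling factor is at least $1/\sqrt2$, so $|e_i^\top x|\le\sqrt2\,\delta_i$ by (7). Since $u^2\log(1/u)$ is bounded on $(0,1]$,
$$x^\top H(\Psi)x\le\frac2\Lambda\sum_i\delta_i^2\log\frac{\delta_1}{\delta_i}\le\frac C\Lambda. \tag{10}$$

*Step 3: excluded points stay excluded.* Every $v\in V_\Psi$ satisfies $v^\top\Psi v\le\tau^2$. By (9), $\delta_i^2e_i^\top\Psi e_i\le C\tau^2$ for all $i$. Taking the trace gives $G^{1/2}\Psi G^{1/2}\le C\tau^2I_n$. Together with $G\le\kappa^2I_n$, this yields
$$I_n+\tau^{-2}\Psi\le C\,G^{-1}.$$
By concavity, $\log(1+\tau^{-2}u)\ge2\Lambda u$ for $u\in[0,1]$. Taking matrix logarithms and using (8), we obtain
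$$H(\Psi)\ge\Psi-\frac C\Lambda I_n. \tag{11}$$

*Step 4: the jumps of $H$ are small.* By (7) and (9), for every $g\in\mathbb R^n$,
$$C^{-1}\max_{v\in V_\Psi}(g^\top v)^2\ \le\ g^\top Gg\ \le\ C\max_{v\in V_\Psi}(g^\top v)^2 .$$
Let $\Psi,\Psi'\in\mathcal D_\tau$ satisfy $|\Psi-\Psi'|\le\tau^2/\kappa^2$. The two scaling factors of each $x\in X$ then differ by a factor of at most $\sqrt2$. Hence $C^{-1}G\le G'\le CG$, whatever choices were made in Step 1. By operator monotonicity, $|\log G-\log G'|\le C$. So (8) gives
$$|H(\Psi)-H(\Psi')|\le\frac C\Lambda. \tag{12}$$

*Step 5: removing the jumps.* Cover $\mathcal D_\tau$ by finitely many open balls of radius $\tau^2/\kappa^2$ with centers $\Psi_j\in\mathcal D_\tau$. Let $\chi_j$ be a subordinate partition of unity. The map
$$\tilde H(\Psi):=\sum_j\chi_j(\Psi)H(\Psi_j)$$
is continuous. By (12), it lies within $C/\Lambda$ of $H(\Psi)\in\mathcal B$.

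Let $\pi$ be the neighborhood retraction of Lemma 3, which does not depend on $\tau$. For small $\tau$, the map $\mathcal C:=\pi\circ\tilde H$ is defined and continuous. Since $\pi$ fixes the compact set $\mathcal B$, we have $\sup_\Psi|\mathcal C(\Psi)-H(\Psi)|\to0$ as $\tau\to0$. Now (11) and (10) give (a) and (b). ∎

**Proposition 5.** For all $T\ge1$, $c>0$ and $\varepsilon>0$ there is a continuous DT estimator of order $2\nu+1$ such that
$$|\hat\theta(k)-\theta|\le\varepsilon\qquad\text{for all } k\ge T,\ \theta\in\Theta,\ \Omega\in\mathcal R(T,c).$$

*Proof.* Fix $\eta>0$, to be chosen below. We select compressions backwards in time. Put $\eta_{T-1}:=\eta$. Given $\eta_k$, let $\tau_k$ and $\mathcal C_k$ be provided by Lemma 4, and put $\eta_{k-1}:=\min\{\eta,\tau_k^2\}$. With $\gamma:=2+\kappa^2$, define
$$H(0)=0,\qquad H(k+1)=\mathcal C_k\Big(\frac{H(k)+w(k)w(k)^\top}{\gamma}\Big)\quad(k<T), \tag{13}$$
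and keep $H$ constant for $k\ge T$.

The recursion is well defined. Indeed, $|\Omega|\le1$ implies $|w|\le\kappa$, so the argument of $\mathcal C_k$ lies between $0$ and $I_n$. Also, (3) and Lemma 4(b) give by induction that $x(\theta)^\top H(k)x(\theta)\le\tau_k^2$ for $k<T$. So the argument lies in $\mathcal D_{\tau_k}$.

The last step of this induction, and repeated use of Lemma 4(a) with $\gamma\ge3$, give
$$x(\theta)^\top H(T)x(\theta)\le\eta,\qquad H(T)\ge\gamma^{-T}\sum_{k<T}w(k)w(k)^\top-2\eta I_n .$$
Let $\hat\theta$ minimize $x(\vartheta)^\top Hx(\vartheta)$ over $\Theta$. For $k\ge T$ we obtain
$$c\,|\mathcal S(\hat\theta)-\mathcal S(\theta)|^2\le\sum_{j<T}\big(w(j)^\top x(\hat\theta)\big)^2\le\gamma^T(1+2\kappa^2)\,\eta .$$
The inverse of $\mathcal S$ is uniformly continuous on $\mathcal S(\Theta)$. So a small enough $\eta$ ensures $|\hat\theta-\theta|\le\varepsilon$.

Finally, take as the state the image of $H$ under the embedding of $\mathcal B$ in $\mathbb R^{2\nu+1}$. For each $k<T$, (13) defines a continuous map on a compact subset of $\mathbb R^{2\nu+1}\times\mathbb R^n$. Tietze's theorem extends it to the whole space. ∎

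**Remark 4.** The order does not depend on $T$, $c$ or $\varepsilon$. In the range covered by Proposition 1(ii), it is optimal up to an absolute constant factor. The thresholds $\tau_k$ in the proof become extremely small as $T$ grows, so Proposition 5 is an existence result and not a numerical design.

## 5 Application to Polynomial Parameterizations

In this section $\mathcal S$ is polynomial. Let $\bar X$ be the Zariski closure of $X$ in the complex projective space $\mathbb P^p$. It is an irreducible variety of dimension $q$ that lies in no hyperplane and has Zariski-dense real points.

### 5.1 Generation of scalar regressions from the reduced filter

DREM multiplies the extended regression by the adjugate of a square matrix, whose entries are the partial derivatives of the determinant. For the rectangular matrix $M$ of (6), the determinant is replaced by a resultant.

The complex $(q+1)\times n$ matrices whose kernel meets $\bar X$ form an irreducible hypersurface. Its irreducible equation $\operatorname{Res}(M)=0$ is the Chow form of $\bar X$ [20, Chapter 3], and it can be taken with real coefficients. Recovering a common root from the gradient of a resultant is classical [20]. Define
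$$[\,K_0\ \ K_1\,]:=\frac{\partial\operatorname{Res}}{\partial M}(M),\qquad \Delta:=|K_0|^2,\qquad \mathcal Y:=K_1^\top K_0,$$
where $K_0$ is the first column.

**Proposition 6.** Along the filter (6),
$$\mathcal Y=\Delta\,\mathcal S(\theta). \tag{14}$$
Moreover, there is a proper algebraic set $\mathcal N\subset\mathbb R^q$ with the following property. For every $\theta\in\Theta\setminus\mathcal N$ and every fixed IE regressor, $\Delta$ converges to a positive limit for almost every $R$.

*Proof.* The matrix $M$ lies in the subspace $\mathcal M_\theta:=\{M:Mx(\theta)=0\}$, on which $\operatorname{Res}$ vanishes. The gradient is therefore orthogonal to $\mathcal M_\theta$, so it has the form $\lambda x(\theta)^\top$. The first entry of $x(\theta)$ is $1$, whence $\lambda=K_0$ and $K_1=K_0\mathcal S(\theta)^\top$. This proves (14).

Parameterize $\mathcal M_\theta$ by $M=[\,-M_1\mathcal S(\theta)\ \ M_1\,]$. As $\theta$ and $M_1$ vary, these matrices are Zariski dense in the hypersurface. The gradient of an irreducible polynomial cannot vanish on its whole zero set. So $K_0$ is a nonzero polynomial in $(\theta,M_1)$. Let $\mathcal N$ be the set of $\theta$ for which it vanishes identically in $M_1$.

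Under IE, the kernel of $\Psi_\infty$ is the line through $x(\theta)$. Hence $R\mapsto R^\top\Psi_\infty$ maps onto $\mathcal M_\theta$. For $\theta\notin\mathcal N$, the limit of $\Delta$ is thus a nonzero, nonnegative polynomial in $R$. ∎

**Remark 5.** Equation (14) has the form from which the update laws of [1, Section 4] start. In CT, a positive limit gives their excitation condition $\Delta\notin\mathcal L_2$. The filter has $\nu+1$ states instead of $p(p+3)/2$, although the resultant may be expensive to evaluate.

### 5.2 Exact orders and examples

By [12, Lemma 3.1], $d_2\ge(q+1)(p+1)-\binom{q+1}2=\nu+1$. Equality holds if and only if $\deg\bar X=p-q+1$, that is, $\bar X$ has *minimal degree*. Propositions 2 and 4(i) therefore give the following.

**Corollary 1.** In CT and DT, the least order of a convergent continuous estimator lies between $\nu$ and $d_2-1$. It equals $\nu$ if $\bar X$ has minimal degree.

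In the examples below, $d_2$ can be counted directly.

*Powers of one parameter.* For $\mathcal S=\operatorname{col}(\theta,\dots,\theta^p)$ we have $d_2=2p+1=\nu+1$.

*Two-link robot* [1, Subsection 5.2.4]. Here $p=5$, $q=4$, and $\Theta$ is a box of positive parameters. The relation $\mathcal S_2\mathcal S_5=(\mathcal S_1-\mathcal S_3)\mathcal S_4$ gives $d_2\le20=\nu+1$.

*Solar-heated house* [1, Subsection 6.1]. Here $p=6$, $q=4$, and $\theta_1\ne0$ on $\Theta$. The entries of $x$ span the same space as $\theta_1\theta_3$ together with the six products of $\{1,\theta_2\}$ and $\{1,\theta_1,\theta_4\}$. Counting monomials gives $d_2=18+6+1=25=\nu+1$.

*All monomials of degrees $1$ to $5$ in three parameters.* Here $p=55$ and $d_2=\binom{13}{3}=286$.

| Parameterization | $(p,q)$ | Filter states in [1] | Least order, switching (DT) | Least order, continuous |
|---|---|---|---|---|
| Powers of one parameter | $(p,1)$ | $p(p+3)/2$ | $p$ | $2p$ |
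| Two-link robot | $(5,4)$ | 20 | 9 | 19 |
| Solar-heated house | $(6,4)$ | 27 | 12 | 24 |
| Degree 5, three parameters | $(55,3)$ | 1595 | 159 | between 217 and 285 |

These orders refer to estimators that must work for all IE regressors. A particular plant generates only some of them, which may permit a smaller estimator.

## 6 Conclusions

Exploiting a nonlinear parameterization reduces the memory needed under interval excitation from order $p^2$ to order $pq$, in the senses stated in C1–C4. The saving is large when $p\gg q$. When $p$ is close to $q$, as in the examples of [1], Kreisselmeier's filter is nearly minimal among continuous estimators.

Three questions remain open.

**R1** For every $\mathcal S$ satisfying Assumption 1, is there a continuous estimator of order $O(pq)$ that converges exactly for all IE regressors? Propositions 3, 4(ii) and 5 give up, respectively, continuity, a gain valid for all data, and exactness.

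**R2** The noise sensitivity of the reduced filter (6) has not been analyzed, nor has its behavior in a feedback loop.

**R3** It is not known for which parameterizations the order $pq$ can be reached with a computational cost per step that is polynomial in $p$ and $q$.
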